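# INTEGER PROGRAMMING OVER A FINITE ADDITIVE GROUP WITH RANDOM COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glover observed that his algorithm for the group problem, with $n$ variables and $D$ group elements, grows more slowly than $nD$ on random data. We prove that when the coefficients are independent uniform group elements, his enumeration rule examines $O(D\log D)$ vectors on average in solving the problem for all right-hand sides. This holds for every group, every $n$ and all positive costs. For one right-hand side we give an exact algorithm whose expected time in the same model is $n+\min\{D^{2/3},(nD)^{1/2}\}$, up to logarithmic factors. The latter bound holds for all positive costs if $D$ is prime, and for every group if at least $D^{\varepsilon}$ costs lie within a fixed multiple of the least. No method that matches two lists chosen from the costs alone can lower the exponent $2/3$.

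## 1. Introduction.

We study the problem:

$$\text{(I)}\qquad \text{Minimize } \sum_{j=1}^n c_jx_j\quad\text{subject to}\quad \sum_{j=1}^n\alpha_jx_j=\alpha_0,\qquad x_j\ge 0\text{ and integer},$$

where $\alpha_0,\dots,\alpha_n$ belong to an abelian group $G$ of order $D\ge2$. The costs are positive and numbered so that $c_1\le\dots\le c_n$. A small instance is:

$$\text{(I}'\text{)}\qquad \text{Minimize } 3x_1+5x_2\quad\text{subject to}\quad 4x_1+7x_2\equiv5\pmod{13}.$$

Problem (I) arises when the sign restrictions on the basic variables of an integer program are dropped. Gomory's recursion [9] solves it in time proportional to $nD$.

Glover [8] gave a different method, which lists solutions in order of cost, and an accelerated version that assembles the optimum from two halves. On problems with random coefficients he found that both grew considerably more slowly than $nD$, but he obtained no formula. We ask what the true rate of growth is, and how much can be gained by assembling the optimum from two parts.

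Call (I) *random* if $\alpha_1,\dots,\alpha_n$ are independent and uniform in $G$. The costs and $\alpha_0$ are fixed beforehand and are otherwise arbitrary. We count additions and comparisons of costs, and group operations, as single steps. Group elements are named by integers. The symbol $\tilde O$ hides a fixed power of the logarithm of the parameters inside it. The answers are as follows.

(i) *All right-hand sides.* On a random problem Glover's rule, in the form given in §3, examines at most $D(5\ln D+7)$ vectors on average. The bound does not involve $n$, the costs or the structure of $G$ (Theorem 1). Without randomness the rule can examine $nD/16$ vectors.

(ii) *One right-hand side, any data.* If the optimum is the $\rho^*$th nonnegative integer vector in order of cost, it can be found and proved optimal in time $\tilde O(n+\min\{\rho^{*\,2/3},(n\rho^*)^{1/2}\})$ (Theorem 2).

(iii) *One right-hand side, random data.* A random problem can be solved exactly in expected time $\tilde O(n+\min\{D^{2/3},(nD)^{1/2}\})$ in each of two cases (Theorem 3). Either $D$ is prime, or at least $D^{\varepsilon}$ of the costs are at most $\kappa c_1$, for fixed $\varepsilon>0$ and $\kappa$. Glover's accelerated version needs order $D$ steps for some costs, even when $D$ is prime.

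(iv) The exponent $2/3$ is best possible for methods that match two lists of vectors chosen without looking at the $\alpha_j$ (Theorem 4).

## 2. Methods for solving (I).

The bound $O(nD)$ is still the usual classical benchmark for (I); see [2]. For cyclic groups one may instead use $O(\log D)$ $(\min,+)$-convolutions. These now take subquadratic time [1], and Zhou [12] uses an algorithm of Liu with exponent $1.834$. All of these methods fill a table of $D$ entries.

More is known for the residue table of the Frobenius problem, where each cost is an integer congruent to its coefficient. Beihoffer, Hendry, Nijenhuis and Wagon [3] conjectured average time $O(D\sqrt n)$ for their methods. Deng, Mao and Zhong [4] gave an algorithm that is nearly linear in the largest cost. We know of no earlier nearly linear bound for random coefficients and arbitrary costs.

Spira [11] analyzed shortest path computations with sorted arc lists by a coupon collector argument. That argument uses fresh randomness for each arc, whereas the $nD$ arcs of (I) are determined by only $n$ random elements. We expose these elements one at a time, as is customary for random subset sums, and use a second moment estimate of the kind found in Erdős and Rényi [7]. The new observation is that Glover's device for avoiding duplicate solutions matches this exposure exactly.

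Matching two lists goes back at least to Horowitz and Sahni [10]. The closest precedent for §4 is Dumer's sort-and-match decoder [5], which lists the most plausible error patterns on two sets of positions and matches their syndromes. The idea of splitting by rank comes from that line of work. There $n$ has order $\log D$, so powers of $n$ can be disregarded. Here $n$ may be a power of $D$, and the difficulty is to keep it out of the leading term. The exponent $2/3$ appears for the same reason as in Erdős's lemma [6], that each integer up to $M$ is a product of two factors, each either prime or at most $M^{2/3}$.

## 3. Glover's rule.

A *vector* will always be a nonnegative integer $n$-vector. Its *value* is $\alpha(x)=\sum\alpha_jx_j$, and $e_j$ is the $j$th unit vector.

Say that $x$ is *earlier* than $y$, written $x\prec y$, if $cx<cy$, or if $cx=cy$ and $x$ is lexicographically larger. This is the order in which the simplified algorithm of [8, §3] generates all vectors. It is preserved by adding the same vector to both sides, and $0\prec e_1\prec\dots\prec e_n$.

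The *rank* $\rho(x)$ is the number of vectors $y\preceq x$. We write $\rho^*$ for the rank of the earliest feasible vector, with $\rho^*=\infty$ if there is none. The earliest vector with a given value is *undominated*. It solves (I) for that right-hand side.

Let $r(x)$ be the first index with $x_j>0$, and put $r(0)=n+1$. A *candidate* is a vector $x+e_j$ with $x$ undominated and $j\le r(x)$. The restriction on $j$ is Glover's, and it ensures that a candidate arises from only one pair $(x,j)$.

**GLOVER'S RULE.**

1. Record the vector $0$ and its value. Put $e_1$ in a heap.
2. Stop if the heap is empty or $D$ values have been recorded. Otherwise remove the earliest vector $z=x+e_j$ from the heap and *examine* it. If $j<r(x)$ and $j<n$, put $x+e_{j+1}$ in the heap.
3. If $\alpha(z)$ has not been recorded, record $z$ and its value, and put $z+e_1$ in the heap. Return to instruction 2.

The candidates are examined in the order $\prec$. Every nonzero undominated vector is a candidate (Lemma 1), so the rule solves (I) for all right-hand sides. Let $N$ be the number of vectors examined. Clearly $N\le nD$.

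Two entries $x+e_j$ of the heap are compared by cost, then by $j$, then by the time at which $x$ was recorded. The heap has at most $D$ entries. The running time, including the sorting of the costs, is therefore $O(n\log n+D+N\log D)$.

The algorithm in [8, §4] also tests some vectors for dominance in advance of their turn. We omit those tests, and the bounds below refer to the rule as just stated.

Table 1 shows the rule applied to (I′), with $x$ written as the pair of digits $x_1x_2$. The starred vectors are dominated. Here $N=14$ and $\rho^*=10$.

TABLE 1

| $x$ | 00 | 10 | 01 | 20 | 11 | 30 | 02 | 21 | 40 | 12 | 31 | 50* | 03* | 22 | 41 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $cx$ | 0 | 3 | 5 | 6 | 8 | 9 | 10 | 11 | 12 | 13 | 14 | 15 | 15 | 16 | 17 |
| $\alpha(x)$ | 0 | 4 | 7 | 8 | 11 | 12 | 1 | 2 | 3 | 5 | 6 | 7 | 8 | 9 | 10 |

## 4. A splitting algorithm for one right-hand side.

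Glover's accelerated version splits the optimum into parts of nearly equal cost. However, a vector of half the cost may still have a constant fraction of the rank. We split instead so that the ranks of the parts, measured in disjoint families, have a bounded product. The formal justification is given in §5.

The algorithm works in rounds. A round has a parameter $M=2^\ell$, a power of $8$, from which we set

$$h=\min\{n,M^{1/3}\},\qquad R=\lceil (hM)^{1/2}\rceil,\qquad Q=\lceil M/R\rceil .$$

The *items* are the vectors $2^be_j$ with $1\le j\le h$ and $0\le b<\ell$. Number them $v_1\prec\dots\prec v_m$, where $m=h\ell$. By binary expansion, each vector supported on the first $h$ variables, with all components below $M$, is a sum of distinct items in exactly one way. We say that it *uses* those items.

For $0\le k\le m$ define two lists:

- $A_k$ consists of the $R$ earliest subset sums of $v_1,\dots,v_k$.
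- $B_k$ consists of the $Q$ earliest subset sums of $v_{k+1},\dots,v_m$.

If there are too few subset sums, the list contains all of them. A list of the prescribed length is *full*. Let $a_k$ and $b_k$ be the last members of $A_k$ and $B_k$.

If $h<n$, let $C$ consist of the $R\ell$ earliest of all vectors, and let $w$ be its last member. If $h=n$, let $C$ be empty. Put

$$X=\{e_1,\dots,e_n\}\cup\bigcup_{k=0}^mA_k,\qquad Y=C\cup\bigcup_{k=1}^m\bigl(B_k\cup(B_k+v_k)\bigr).$$

The *cutoff* $\tau$ is the earliest of the following vectors:

- $Me_1$;
- $a_k+b_k$, for each $k$ such that $A_k$ and $B_k$ are both full;
- $w+e_{h+1}$, if $h<n$.

**SPLITTING ALGORITHM.**

1. Set $M=8$.
2. Construct $X$, $Y$ and $\tau$. Sort $X$ by value, keeping only the earliest vector with each value.
3. For each $y\in Y$, look in $X$ for a vector $u$ with $\alpha(u)=\alpha_0-\alpha(y)$. Let $x'$ be the earliest of the sums $u+y$ so found.
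4. If $x'$ exists and $x'\preceq\tau$, stop with $x'$. Otherwise multiply $M$ by $8$ and return to instruction 2.

Table 2 gives the first round for (I′), where $h=2$, $R=4$ and $Q=2$.

TABLE 2

| $k$ | $v_k$ | $A_k$ | $B_k$ | $a_k+b_k$ | its cost |
|---|---|---|---|---|---|
| 1 | 10 | 00, 10 | 00, 01 | – | – |
| 2 | 01 | 00, 10, 01, 11 | 00, 20 | 31 | 14 |
| 3 | 20 | 00, 10, 01, 20 | 00, 02 | 22 | 16 |
| 4 | 02 | 00, 10, 01, 20 | 00, 40 | 60 | 18 |
| 5 | 40 | 00, 10, 01, 20 | 00, 04 | 24 | 26 |
| 6 | 04 | 00, 10, 01, 20 | 00 | – | – |

The cutoff is $(3,1)$, of cost 14. Instruction 3 finds $x'=(1,0)+(0,2)$, of cost 13, and the algorithm stops. Notice that $A_k$ changes very little once $k$ is large. This is what keeps $X$ short.

## 5. Theorems and proofs.

The first lemma collects known facts; see [8, §§6–7], where the product bound is attributed to Gomory.

**LEMMA 1.** *If $x$ is undominated and $0\le y\le x$ componentwise, then $y$ is undominated. Consequently $\prod_j(x_j+1)\le D$. Moreover, every vector $z$ has at most $\log_2\rho(z)$ nonzero components.*

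*Proof.* If $y'\prec y$ had the same value as $y$, then $x-y+y'\prec x$ would have the same value as $x$. So the vectors $y\le x$ are undominated and have distinct values. For the last statement, every $y\le z$ satisfies $y\preceq z$. ∎

We first analyze Glover's rule. For a vector $z$, define

$$H_j(z)=\{\alpha(x):\ x_1=\dots=x_j=0,\ \ x+e_j\prec z\},\qquad \mu(z)=\sum_{j=1}^n|H_j(z)|.$$

The set $H_j(z)$ depends only on $\alpha_{j+1},\dots,\alpha_n$. Call $z$ *open* if some element of $G$ is not the value of any vector earlier than $z$. Every examined vector is open.

**LEMMA 2.** *If $z$ is the last vector examined, then $N\le D+\mu(z)$.*

*Proof.* Consider the candidates $x+e_j\prec z$. At most $D-1$ of them have $j=r(x)$, one for each nonzero undominated $x$. If $j<r(x)$, then $\alpha(x)\in H_j(z)$. For a fixed $j$, different undominated vectors $x$ give different elements of $H_j(z)$. Hence at most $D-1+\mu(z)$ candidates are earlier than $z$. ∎

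**LEMMA 3.** *Let $\alpha_1,\dots,\alpha_n$ be independent, each taking every value with probability at least $\eta/D$, where $0<\eta\le1$. For every fixed $z$ and $\lambda\ge0$,*

$$\Pr\{z\text{ is open and }\mu(z)\ge\lambda D\}\le De^{-\eta\lambda}.$$

*Proof.* Fix $g\in G$ and put $p_j=\eta|H_j(z)|/D$. Define $F_j=0$ if $g-\alpha_j\in H_j(z)$, and $F_j=e^{p_j}$ otherwise. Then $F_j$ depends only on $\alpha_j,\dots,\alpha_n$, and

$$E(F_j\mid\alpha_{j+1},\dots,\alpha_n)\le(1-p_j)e^{p_j}\le1 .$$

Averaging over $\alpha_1$, then over $\alpha_2$, and so on, gives $E(F_1\cdots F_n)\le1$.

If no vector earlier than $z$ has value $g$, then no $F_j$ vanishes, and the product equals $e^{\eta\mu(z)/D}$. By Markov's inequality, this happens together with $\mu(z)\ge\lambda D$ with probability at most $e^{-\eta\lambda}$. Now sum over $g$. ∎

**LEMMA 4.** *In a random problem, fix $g\in G$ and $t$ distinct nonzero 0–1 vectors. The probability that none of them has value $g$ is at most $D/t$.*

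*Proof.* Given two of the vectors, we may name them $x,y$ so that $x_j=1$ and $y_j=0$ for some $j$. Then $\alpha(y)$ is uniform and does not involve $\alpha_j$, while $\alpha(x)$ is uniform given all coefficients other than $\alpha_j$. Thus the values are pairwise independent. The number of vectors with value $g$ has mean $t/D$ and variance at most $t/D$, and Chebyshev's inequality applies. ∎

**THEOREM 1.** *In a random problem, for every $G$, every $n$, all positive costs and all $\lambda\ge0$,*

$$\Pr\{N>(\lambda+1)D\}\le5D^{5/2}e^{-\lambda/2},\qquad E(N)\le D(5\ln D+7).$$

*Thus all right-hand sides are solved in expected time $O(n\log n+D\log^2D)$. Under the weaker hypothesis of Lemma 3, $E(N)=O(\eta^{-1}D\log D\,\log(n+1))$.*

*Proof.* Let $Z$ be the set of nonzero vectors with $\prod(z_j+1)\le2D$. This finite set does not depend on the coefficients, and by Lemma 1 it contains every candidate. The number of its members with a given support of size $i$ is at most

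$$\sum_{z_1,\dots,z_i\ge1}\ \frac{(2D)^2}{\prod(z_j+1)^2}=4D^2\Bigl(\frac{\pi^2}{6}-1\Bigr)^i\le4D^2. \tag{1}$$

Suppose $N>(\lambda+1)D$. By Lemma 2, some $z\in Z$ is open and has $\mu(z)>\lambda D$. Fix a positive integer $T$. By Lemma 3, the probability that one of the $T$ earliest members of $Z$ has these two properties is at most $TDe^{-\lambda}$.

Otherwise $z$ is later than all of those $T$ members. By (1) they have at least $T/(4D^2)$ different supports. The 0–1 vectors with these supports are also earlier than $z$. Since $z$ is open, they all miss some $g\in G$. By Lemma 4, summed over $g$, this has probability at most $4D^4/T$.

Taking $T=\lceil2D^{3/2}e^{\lambda/2}\rceil$ gives

$$\Pr\{N>(\lambda+1)D\}\le TDe^{-\lambda}+4D^4/T\le5D^{5/2}e^{-\lambda/2}.$$

The last expression equals 1 at $\lambda_0=5\ln D+2\ln5$. Integration yields $E(N)/D\le1+\lambda_0+2\le5\ln D+7$.

For the final statement, apply Lemma 3 to every member of $Z$. This gives $\Pr\{N>(\lambda+1)D\}\le|Z|De^{-\eta\lambda}$. Members of $Z$ have at most $\log_2(2D)$ nonzero components, so (1) gives $|Z|\le4D^2(n+1)^{\log_2(2D)}$. Integrate as before. ∎

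The next three lemmas concern one round of the splitting algorithm. They involve no randomness.

**LEMMA 5.** *Every vector $x\prec\tau$ belongs to $X+Y$.*

*Proof.* Suppose first that $x_j>0$ for some $j>h$. Then

$$(x-e_j)+e_{h+1}\preceq x\prec w+e_{h+1}.$$

Hence $x-e_j\prec w$, so $x-e_j\in C$ and $x\in X+Y$.

Now let $x$ be supported on the first $h$ variables. Its components are below $M$, because $x\prec Me_1\preceq Me_j$ for every $j$. Thus $x$ is a sum of distinct items. Let $x^k$ be the sum of those among $v_1,\dots,v_k$. If $x=x^m\in A_m$, we are done, since $0\in Y$.

Otherwise let $k$ be the first index with $x^k\notin A_k$. Then $k\ge1$, the list $A_k$ is full, and $x^k\succ a_k$. If $x-x^k$ were not in $B_k$, then $B_k$ would be full and $x-x^k\succ b_k$. This would give $x\succ a_k+b_k\succeq\tau$, a contradiction.

So $x-x^k\in B_k$. As $x^k-x^{k-1}$ is $0$ or $v_k$, we have $x-x^{k-1}\in Y$. Also $x^{k-1}\in A_{k-1}\subseteq X$. ∎

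**LEMMA 6.** *The cutoff satisfies $\rho(\tau)\ge M$.*

*Proof.* We check each vector in the definition of $\tau$. Clearly $\rho(Me_1)>M$.

Let $A_k$ and $B_k$ be full. They use disjoint sets of items, so the $RQ\ge M$ sums in $A_k+B_k$ are distinct. None is later than $a_k+b_k$.

Finally let $h<n$, so that $h=M^{1/3}$ and $R=M^{2/3}$. There are $(h+1)R\ell>M\ell$ pairs $(y,i)$ with $y\in C$ and $i\le h+1$. Each gives a sum $y+e_i\preceq w+e_{h+1}$. Suppose $w+e_{h+1}$ had rank at most $M$. There would then be at most $M$ different sums. By Lemma 1 each would have at most $\ell$ nonzero components, and so would come from at most $\ell$ pairs. This is too few. ∎

**LEMMA 7.** *We have $|X|\le n+O(R\ell^2)$ and $|Y|=O(R\ell)$. A round takes time $\tilde O(n+R)$.*

*Proof.* A member of $A_k$ uses at most $\log_2R$ items, because all of its subset sums also lie in $A_k$.

Let $f_i$ be the number of members of $A_k$ that use $v_i$, and let $i<k$. If a member uses $v_k$ but not $v_i$, replacing $v_k$ by $v_i$ gives an earlier subset sum, which is therefore in $A_k$. This replacement is one-to-one, so $f_k\le f_i$. Consequently

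$$kf_k\le f_1+\dots+f_k\le R\log_2R. \tag{2}$$

Members of $A_k$ that do not use $v_k$ already belong to $A_{k-1}$. Summing (2) over $k$ shows that the union of the $A_k$ has at most $1+R\log_2R\sum_{k\le m}1/k=O(R\ell^2)$ members. Also $|C|\le R\ell$ and $mQ\le2h\ell M/R\le2R\ell$, which bounds $|Y|$.

It remains to construct the lists. The list $A_k$ consists of the $R$ earliest members of $A_{k-1}\cup(A_{k-1}+v_k)$. Keep $A_{k-1}$ in a balanced search tree with subtree counts, and let $u_t$ be its $t$th member. The position of $u_t+v_k$ in the union is $t$ plus the number of members of $A_{k-1}$ earlier than $u_t+v_k$. One search finds this position.

Test $t=1,2,\dots$ until the position exceeds $R$ or the list is exhausted. Then insert the vectors that passed, and delete the surplus from the end. The number of tree operations is proportional to one plus the number of new members. Over all $k$ it is $O(m+R\ell^2)$.

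Starting from $B_m=\{0\}$, the list $B_{k-1}$ is obtained by merging $B_k$ with $B_k+v_k$, using $O(Q)$ comparisons. The list $C$ is produced by the rule of §3, with every vector recorded regardless of its value, stopping after $R\ell$ vectors.

All these vectors have $O(\ell)$ nonzero components. Each can therefore be stored, added or compared in time $O(\ell)$. Instructions 2 and 3 then need one sort of $X$ and one search for each member of $Y$. ∎

**THEOREM 2.** *For every feasible problem (I) with positive costs, the splitting algorithm returns an optimal solution in time*

$$\tilde O\bigl(n+\min\{\rho^{*\,2/3},\ (n\rho^*)^{1/2}\}\bigr).$$

*Proof.* Instruction 3 finds the earliest feasible vector $x'$ in $X+Y$, if there is one. If $x'\preceq\tau$, any earlier feasible vector would lie in $X+Y$ by Lemma 5. Hence $x'$ is optimal.

If $M>\rho^*$, the earliest feasible vector is earlier than $\tau$ by Lemma 6. It is then found, by Lemma 5, and the algorithm stops. Thus the last round has $M\le8\rho^*$. Since $R=O(\min\{M^{2/3},(nM)^{1/2}\})$, Lemma 7 gives the bound. ∎

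This proof does not use the finiteness of $G$. It applies equally to equations $Ax=b$ over the integers, with each operation on a column counted as one step.

To pass to random problems we need the distribution of $\rho^*$. The case $\alpha_0=0$ is trivial, so assume $\alpha_0\neq0$. Consider the conditions:

(a) $D$ is prime.

(b) At least $D^\varepsilon$ of the costs are at most $\kappa c_1$, where $\varepsilon>0$ and $\kappa\ge1$ are fixed.

**LEMMA 8.** *In a random problem satisfying (a) or (b),*

$$\Pr\{\rho^*>M\}\le\frac{KD}{M-1}\qquad\text{for all integers }2\le M\le D^2.$$

*Here $K=1$ in case (a), and $K$ depends only on $\varepsilon$ and $\kappa$ in case (b).*

*Proof.* Let $S$ be the set of the $M$ earliest vectors. It is closed under decreasing components.

(a) Suppose some member of $S$ has $x_j\ge D$. Then $S$ contains $e_j,2e_j,\dots,(D-1)e_j$, and one of these is feasible unless $\alpha_j=0$. That event has probability $1/D\le D/(M-1)$.

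Otherwise the $M-1$ nonzero members of $S$ are distinct and nonzero modulo $D$. Each is feasible with probability $1/D$. Two of them have independent values if they are linearly independent modulo $D$. If they are proportional, they cannot both be feasible, since $\alpha_0\ne0$. So the variance of the number of feasible members is at most its mean, and Chebyshev's inequality gives the claim.

(b) Put $s=\lceil3/\varepsilon\rceil$ and $d=\lfloor s\kappa\rfloor$. If $D\le s!$, the claim is trivial with $K=s!$.

Otherwise, sums of $s$ unit vectors of cost at most $\kappa c_1$ give at least $D^3/s!>D^2$ vectors of cost at most $s\kappa c_1$. Every member of $S$ therefore has cost at most $s\kappa c_1$, and so its components sum to at most $d$. At most $2^d$ such vectors share a support. Hence $S$ contains at least $(M-1)/2^d$ nonzero 0–1 vectors, and Lemma 4 applies. We may take $K=\max\{s!,2^d\}$. ∎

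**THEOREM 3.** *Run the splitting algorithm while $M\le D^2$, and apply Glover's rule if it has not stopped by then. This procedure always solves (I) or shows it infeasible. On a random problem with positive costs satisfying (a) or (b), its expected time is*

$$\tilde O\bigl(n+\min\{D^{2/3},\ (nD)^{1/2}\}\bigr).$$

*In case (b) the implied constant depends on $\varepsilon$ and $\kappa$.*

*Proof.* Put $\varphi(M)=\min\{M^{2/3},(nM)^{1/2}\}$. The rounds with $M\le D$ take time $\tilde O(n+\varphi(D))$ in all.

A round with $M>D$ is reached only if $\rho^*\ge M/8$. By Lemma 8 this has probability $O(D/M)$. For such $M$ we have $\varphi(M)\le\varphi(D)(M/D)^{2/3}$. Apart from $\tilde O(n)$ and logarithmic factors, the expected time of these rounds is therefore of order

$$\varphi(D)\sum_{M>D}(D/M)^{1/3}=O(\varphi(D)),$$

the sum being over powers of 8.

Glover's rule is called only if $\rho^*>D^2/8$, which has probability $O(1/D)$. It takes time $\tilde O(nD)$ on any data, and so contributes $\tilde O(n)$ to the expectation. ∎

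## 6. Limits of the bounds.

*Some randomness is needed in Theorem 1.* Take the cyclic group of order $D=8q^2$, unit costs, and $4q\le n\le q^2$. Let the coefficients be, in order,

$$8i\ \ (1\le i\le n-2q),\qquad 1+8a\ \ (0\le a<q),\qquad 2+8qb\ \ (0\le b<q).$$

Consider the $q^2$ vectors that use one variable of the second kind and one of the third. They have distinct values, and they are the only vectors of cost at most 2 with value congruent to 3 modulo 8. Hence they are undominated.

Each of them gives at least $n-2q$ candidates of cost 3. All of these are examined, since a value congruent to 7 modulo 8 requires cost at least 4. Thus $N\ge(n-2q)q^2\ge nD/16$.

*The logarithm in Theorem 1 cannot be removed uniformly in $n$.* With equal costs the unit vectors are examined first. If $n\ge2D\ln D$, the coupon collector theorem gives $E(N)\ge(1-o(1))D\ln D$.

*Splitting by cost does not give Theorem 3.* Let $D$ be prime, $\alpha_0\ne0$, $c_1=1$, and $c_j\ge D$ for $j\ge2$. Unless $\alpha_1=0$, the optimum is $te_1$, with $t$ uniform on $1,\dots,D-1$. The accelerated version of [8] generates at least $t/2$ multiples of $e_1$ before two of them add up to the optimum. Its expected work therefore has order at least $D$.

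Finally, the lists $X$ and $Y$ of §4 depend only on $M$ and the costs. The following result applies to every method of this kind.

**THEOREM 4.** *Fix an odd integer $d=2k+1\ge3$. Let $D$ be a sufficiently large prime, let $\alpha_0\ne0$, and let $n\ge t=\lceil(8\,d!\,D)^{1/d}\rceil$. Give the first $t$ variables cost $1$ and the others cost $d+1$. Let $X$ and $Y$ be sets of vectors fixed independently of the coefficients. If $X+Y$ contains an optimal solution of the random problem with probability at least $1/2$, then*

$$|X|+|Y|\ge\gamma_d\,D^{(k+1)/d}$$

*for a constant $\gamma_d>0$.*

*Proof.* There are $\binom{t+d}{d}$ vectors of cost at most $d$. This number lies between $8D+1$ and $D^2$. By Lemma 8, the optimal cost is at most $d$ with probability at least $7/8$. So $X+Y$ contains a feasible vector of cost at most $d$ with probability at least $3/8$.

If a sum of two vectors has cost at most $d$, one of the two has cost at most $k$. Hence $X+Y$ contains at most $(|X|+|Y|)\binom{t+k}{k}$ vectors of cost at most $d$. Each is feasible with probability at most $1/D$. It follows that

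$$|X|+|Y|\ge\frac{3D}{8\binom{t+k}{k}},$$

and $\binom{t+k}{k}=O(D^{k/d})$. ∎

For $d=3$ the bound has order $D^{2/3}$, and it applies to every $n\ge\lceil(48D)^{1/3}\rceil$. For larger odd $d$ and $n=t$ it has order $(nD)^{1/2}$. Thus both terms of the minimum in Theorem 3 are attained, up to logarithmic factors.

The theorem concerns list matching only. The case $d=3$ is a random instance of 3SUM, and we do not exclude a further gain from techniques such as those of [1].

## 7. Relation to computational experience.

For costs between 1 and 400 and $D$ near 1500, Table 5 of [8] reports total times of .421 seconds with 500 variables and .439 seconds with 1500 variables. This near independence of $n$ is what Theorem 1 predicts. The tables for narrower cost ranges show more dependence on $n$. Glover suggested that his routine for selecting the cheapest waiting solution might be partly responsible for their longer times. Theorem 1 shows that, with a heap and independent coefficients, no choice of positive costs raises the expected number of examinations above order $D\log D$.

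His coefficients were drawn without repetition from the nonzero residues, whereas ours are independent. For $n\le D^{1/2}$, independent draws are distinct and nonzero with probability bounded away from zero. The expected bounds of Theorems 1 and 3 then carry over, with larger constants. We have not proved them for sampling without repetition at the larger values of $n$ used in his tables. Nor do we know whether Theorem 3 holds for arbitrary positive costs in every group.
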